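\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CONS}{\mathrm{CONS}}

\title{An $(8/3+\varepsilon)$-approximation Algorithm for the Traveling Tournament Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem (TTP-$k$) asks for a double round-robin schedule of $n$ teams with minimum total traveling distance, in which no team plays more than $k$ home games or $k$ away games in a row. For metric distances, the best published approximation ratio that holds for all $k$ and $n$ is $5$, and it is $4$ when $k\geq n/2$ (Zhao and Xiao). For every fixed $\eps>0$, we give a deterministic polynomial-time $(8/3+\eps)$-approximation algorithm for metric TTP-$k$ with all $k\geq2$ and all even $n\geq4$. More precisely, the ratio is $2+2/\lceil n/k\rceil+\eps$ if $k<n/2$, and $9/4+\eps$ if $k\geq n/2$. The exponent of the running time depends on $\eps$ and is not explicit.
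\end{abstract}

\section{Introduction}
The traveling tournament problem, introduced by Easton, Nemhauser and Trick~\cite{ENT}, is a standard model for travel in sports scheduling. An even number $n\geq4$ of teams play a double round-robin tournament on $2(n-1)$ days. Every team has one game per day and visits the home venue of every other team exactly once. The goal is to minimize the total distance traveled under the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \emph{Direct-traveling}: Each team starts and ends at home, and goes straight from the venue of one game to the venue of the next.
\item \emph{Bounded-by-$k$}: No team has more than $k$ consecutive home games or more than $k$ consecutive away games.
\end{itemize}

Throughout, the distances are nonnegative, symmetric, and satisfy the triangle inequality. The bound $k$ is part of the input. We assume $2\leq k<n$, since $k=1$ is infeasible and larger values behave like $k=n-1$.

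The problem is NP-hard already for $k=3$~\cite{TW}; see~\cite{survey} for a recent survey. Most approximation algorithms are designed for small $k$. The ratio is $1+O(1/n)$ for $k=2$~\cite{ZX2}. It is $139/87+\eps$ for $k=3$, $17/10+\eps$ for $k=4$, and $\frac{5k^2-4k+3}{2k(k+1)}+\eps$ for constant $k\geq5$~\cite{ZXX}. Yamaguchi \emph{et al.}~\cite{YIMM} obtained $(5k-7)/(2k)+O(k/n)$ for $k\geq5$. At the other extreme, Imahori, Matsui and Miyashiro~\cite{IMM} obtained $2.75$ for $k=n-1$. Westphal and Noparlik~\cite{WN} were the first to study ratios independent of both $k$ and $n$. Zhao and Xiao~\cite{ZX5} repaired their construction and proved the ratio $5$ for all $k$ and $n$, and $4$ for $k\geq n/2$. These are the best general bounds recorded in~\cite{survey}. We improve both.

\begin{theorem}\label{main}
For every fixed $\eps>0$, metric TTP-$k$ has a deterministic polynomial-time algorithm with approximation ratio $2+2/\lceil n/k\rceil+\eps$ for $2\leq k<n/2$, and $9/4+\eps$ for $k\geq n/2$. In particular, the ratio is at most $8/3+\eps$ for all $k\geq2$ and all even $n\geq4$.
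\end{theorem}

Thus the ratio is at most $5/2+\eps$ unless $n/3\leq k<n/2$. For constant $k\leq7$, the specialized algorithms above remain better.

Our starting point is a recent result of Zhao and Xiao~\cite{ZXvrp} on vehicle routing. They compute a tour whose length is at most twice the optimum minus the radial lower bound. Inserting this tour into the schedule of~\cite{ZX5} immediately gives the ratio $2+5k/n$, and we claim no novelty for that step. The difficulty is the case $k=\Theta(n)$, where every additional trip per team may cost a constant fraction of the optimum. We use three ingredients for it.
\begin{itemize}
\item \emph{A stronger tour.} We replace the radial bound by the length of any polygon with a bounded number of corners inscribed in a team's optimal itinerary. The same method gives a tour that goes around all venues twice, in step, for about twice the length of a shortest tour.
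\item \emph{A lower bound for two teams at once.} It accounts for the fact that the number of trips is an integer.
\item \emph{A cheaper schedule.} We modify the circle-method schedule of~\cite{IMM} so that ordinary teams no longer make a detour to a special team.
\end{itemize}

Section~\ref{sec:alg} gives the algorithm and proves that its schedules are feasible. Section~\ref{sec:tours} computes the tours. Section~\ref{sec:analysis} proves the lower bound and the approximation ratio, and Section~\ref{sec:conclusion} concludes. A lemma on curves is proved in Appendix~\ref{app}.

\section{The Algorithm}\label{sec:alg}
Let $G=(V,E)$ be the complete graph on the teams, with distances $d$ that are not all zero. We identify a team with its home venue, and write $d(W)$ for the length of a walk or edge set $W$. Put
\[
m=n/2,\qquad q=n-1,\qquad M=\lceil n/k\rceil,\qquad s(x)=\sum_{y}d(x,y),\qquad \Delta=\sum_x s(x),\qquad D=\Delta/n^2 .
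\]
Let $\tau$ be the length of a shortest Hamiltonian cycle. Fix an optimal schedule, let $\OPT_x$ be the distance traveled in it by team $x$, and let $\OPT=\sum_x\OPT_x$. Two teams are \emph{antipodal} on a Hamiltonian cycle $T$ if they are $m$ positions apart. We write $g(T)$ for the average distance of the $m$ antipodal pairs.

We assume that $1/\eps\geq20$ is an integer. All constants hidden in $O(\cdot)$ are absolute, so it suffices to prove Theorem~\ref{main} with $O(\eps)$ in place of $\eps$.

\subsection{The Algorithm Framework}\label{sec:framework}
For small $k$ we use two known results.

\begin{lemma}[\cite{ZX5}]\label{known1}
Given a Hamiltonian cycle $T$, one can compute in polynomial time a feasible schedule of cost at most $(10/n)\Delta+(2/k)\Delta+(1-1/k)n\,d(T)$.
\end{lemma}

\begin{lemma}[\cite{ZXvrp}; see also Theorem 2.3 of \cite{Wang}]\label{known2}
Given $x\in V$, one can compute in deterministic polynomial time a Hamiltonian cycle $T_x$ with the following property. If $\mathcal R$ is a family of closed routes through $x$ that partition $V\setminus\{x\}$ into sets of size at most $k$, then
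$d(T_x)\leq\sum_{R\in\mathcal R}\bigl(2d(R)-2\max_{u\in R}d(x,u)\bigr)$.
\end{lemma}

The algorithm performs the first of the following steps that applies.

\medskip
\noindent\textbf{Step 1.} If $n<\eps^{-3}$, find an optimal schedule by enumeration.

\noindent\textbf{Step 2.} If $k\leq\eps n$, apply Lemma~\ref{known1} to the shortest of the cycles $T_x$.

\noindent\textbf{Step 3.} If $k<n/2$, compute the cycle $T$ of Theorem~\ref{tour1} with $c=6/\eps+3$, and return $\CONS_1(T)$.

\noindent\textbf{Step 4.} Otherwise, compute the cycle $T$ of Theorem~\ref{tour2}, and return $\CONS_2(T)$.
\medskip

Both constructions label the teams $0,1,\dots,n-1$ along $T$, starting at a uniformly random vertex. Labels are read modulo $n$. The algorithm tries all $n$ starting vertices and keeps the best schedule, so it is enough to bound the expected cost. In Steps 3 and 4 we have $M\leq1/\eps$ and $n\geq\eps^{-3}\geq400M$.

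\subsection{The Construction Algorithm}
\subsubsection{The framework of the construction}
A \emph{round} is a set of $m$ games involving all teams. For $1\leq t\leq q$, let $z_t=t/2$ if $t$ is even and $z_t=(t+q)/2$ if $t$ is odd. In the round $\Gamma_t$,
\begin{itemize}
\item team $0$ visits $z_t$;
\item each team $x$ with $0<x<t/2$ visits $t-x$;
\item each team $x$ with $m+t/2\leq x<n$ visits $t+q-x$.
\end{itemize}
This is the circle method: distinct teams $x,y\in\{1,\dots,q\}$ meet in $\Gamma_t$ exactly when $x+y\equiv t\pmod q$. Hence $\Gamma_1,\dots,\Gamma_q$ is a single round-robin.

The usual second season reverses all venues, which forces every team to make a detour to team $0$. Instead, we obtain the round $\Gamma'_t$ from $\Gamma_t$ by adding $m$ to every label. The \emph{base schedule} is
\[
\Gamma_1\cdots\Gamma_q\cdot\Gamma'_1\cdots\Gamma'_q .
\]
The \emph{status} of a team in a round is home or away.

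\begin{lemma}\label{base}
The base schedule is a double round-robin with the following properties.
\begin{enumerate}
\item[(i)] Antipodal teams have opposite statuses in every round. Each team has opposite statuses in $\Gamma_t$ and $\Gamma'_t$, and changes status at most once along $\Gamma_1,\dots,\Gamma_q$.
\item[(ii)] For $0<x<m$ and $1\leq j\leq q$, team $x$ visits $x+j$ on day $2x+j$, and team $x+m$ visits $x+m+j$ on day $2x+j+q$ (modulo $2q$).
\item[(iii)] Between two consecutive days at most $m+1$ teams move. One of them advances by $m$ or $m+1$ labels, and each of the others advances by one label.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0\leq x<m$. In $\Gamma_t$, team $x$ is away exactly when $t>2x$, and team $x+m$ is away exactly when $t\leq2x$. This gives (i).

For (ii), if $2x+j\leq q$, then $x$ visits $x+j$ in $\Gamma_{2x+j}$. Otherwise $t=2x+j-q$ lies in $[1,2x]$. Then $x+m$ visits $x+j-m$ in $\Gamma_t$, so $x$ visits $x+j$ in $\Gamma'_t$. The claim for $x+m$ follows because adding $m$ to all labels exchanges the two seasons. Team $0$ visits $z_1,\dots,z_q$, which are all the other teams, and team $m$ is symmetric to it. So the schedule is a double round-robin.

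For (iii), $m$ teams are away on each day, and at most one team leaves home on the next day. By (ii), every move of a team other than $0$ and $m$ advances by one label. Team $0$ advances by $m$ or $m+1$ within the first season, then goes home from $z_q=n-1$ and stays there. Team $m$ is at home in the first season, and advances by $m$ or $m+1$ on each later day.
\end{proof}

\subsubsection{The details of the construction}
\textbf{The construction $\CONS_1$.} We split both seasons into $M$ blocks and alternate between the seasons. Let $a_j=\lfloor jq/M\rfloor$ for $0\leq j\leq M$. Then $10\leq a_j-a_{j-1}\leq k$. In the list $1,2,\dots,q$, replace $(a-1,a,a+1)$ by $(a,a+1,a-1)$ for every $a\in\{a_1,\dots,a_{M-1}\}$. Cut the new list after the positions $a_1,\dots,a_{M-1}$ to obtain lists $I_1,\dots,I_M$. Around a cut, the list reads
\begin{equation}\label{joint}
\dots,\ a-2,\ a,\ a+1\ \big|\ a-1,\ a+2,\ \dots
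\end{equation}
Define the blocks $B_j=(\Gamma_t)_{t\in I_j}$ and $B'_j=(\Gamma'_t)_{t\in I_j}$, except that $\Gamma'_3$ is moved to the front of $B'_1$. The first $q$ days of the schedule are the rounds of $B'_1B_2B'_3\cdots$ in reverse order. The last $q$ days are the rounds of $B_1B'_2B_3\cdots$. So the middle of the schedule reads
\begin{equation}\label{middle}
\dots,\ \Gamma'_2,\ \Gamma'_1,\ \Gamma'_3\ \big|\ \Gamma_1,\ \Gamma_2,\ \Gamma_3,\ \dots
\end{equation}

\medskip
\noindent\textbf{The construction $\CONS_2$.} Take the base schedule, and reverse the venues of both games of each of the following pairs:
\[
\{x,x+m\}\ \ (0<x<m),\qquad \{0,z_m\},\quad \{0,m-1\},\quad \{m,z_m+m\},\quad \{m,n-1\}.
\]

\subsubsection{The feasibility of the construction}
Both constructions are double round-robins by Lemma~\ref{base}. A \emph{run} of a team is a maximal sequence of consecutive days with the same status.

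\begin{theorem}\label{feasible1}
The schedule $\CONS_1(T)$ in Step 3 is feasible.
\end{theorem}
\begin{proof}
A run inside a block has length at most $k$. Suppose that a run crosses a joint of type~\eqref{joint}. The two blocks belong to different seasons, so the team has different statuses in $\Gamma_{a-1}$ and $\Gamma_{a+1}$. By Lemma~\ref{base}(i), its status is the same in $\Gamma_{a-2}$ and $\Gamma_{a-1}$, and the same in $\Gamma_{a+1}$ and $\Gamma_{a+2}$. Hence the run contains neither the round with index $a-2$ nor the one with index $a+2$, and has length at most $3\leq k$. Likewise, a run crossing the joint~\eqref{middle} contains neither $\Gamma'_1$ nor $\Gamma_3$.

The no-repeat constraint can fail only at a joint, between some $\Gamma_t$ and $\Gamma'_{t'}$ with $|t-t'|=2$. Consider a pair that avoids $0$ and $m$. Shifting both labels by $m$ changes their sum by $0$ or $\pm n$. So the pair can meet in both rounds only if $t'-t\equiv0,\pm1\pmod q$, which is false.

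The opponent of team $0$ in $\Gamma'_{t'}$ is $t'-1$ for $2\leq t'\leq m$, and $t'$ for $t'>m$. At a joint of type~\eqref{joint}, it therefore lies in $[t-3,t+2]$. Its opponent $z_t$ in $\Gamma_t$ does not, because $9\leq t\leq q-9$. Team $m$ is symmetric. At the joint~\eqref{middle}, team $0$ meets $2$ and then $m$, while team $m$ meets $1$ and then $0$.
\end{proof}

\begin{theorem}\label{feasible2}
The schedule $\CONS_2(T)$ in Step 4 is feasible.
\end{theorem}
\begin{proof}
Reversing venues does not affect the no-repeat constraint, so we check it in the base schedule. If a pair met in both $\Gamma_q$ and $\Gamma'_1$, both teams would change status between these rounds. Only $0$ and $m$ do so, and they do not meet in $\Gamma_q$.

Now read the days cyclically. In the base schedule, each team has one interval of $q$ away games and one interval of $q$ home games. We claim that the middle game of both intervals is reversed. For a team other than $0$ and $m$, these are the games against its antipode, by Lemma~\ref{base}(i) and (ii). For team $0$ they are the games against $z_m$ and $m-1$, and team $m$ is symmetric. Changing only these two games gives the cyclic home/away pattern
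\[
A^{m-1}\,H\,A^{m-1}\,H^{m-1}\,A\,H^{m-1}.
\]
The six teams $0$, $m$, $z_m$, $z_m+m$, $m-1$, $n-1$ are distinct. So at most one further game is reversed in each of the two intervals of a team. This removes none of the six runs above and lengthens each by at most one. Hence all runs have length at most $m\leq k$.
\end{proof}

\section{Computing the Hamiltonian Cycles}\label{sec:tours}
As in~\cite{ZXvrp}, we look for a cheap connected subgraph in which a long part need not be doubled. The new point is that this part can be made to follow an unknown closed walk.

Let $X$ be the space obtained by replacing each edge $uv$ of $G$ with a segment of length $d(u,v)$. Its shortest-path distance extends $d$, and we denote it by $d$ too. A \emph{skeleton} $(C,F)$ consists of a closed walk $C$ and an edge set $F$ in the complete graph on a finite set $U$, where $V\subseteq U\subseteq X$, such that $C\cup F$ connects all of $U$. A \emph{polygon} of a closed walk or curve is the closed walk formed by some of its points, called \emph{corners}, in their cyclic order.

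\subsection{Two Tools}
The first tool says that the length of a curve, seen at bounded resolution, is captured by a single real function. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{curve}
For all $\delta\in(0,1)$ and $c\geq1$ there is an integer $Q$ with the following property. Let $w$ be a closed $1$-Lipschitz curve from $[0,1]$ to a (pseudo)metric space. Then there are an integer $b\leq Q$, times $0=t_0<\dots<t_b=1$, and a real $1$-Lipschitz function $\varphi$ on the space, such that every polygon of $w$ with at most $c+2b/\delta$ corners has length at most
\[
\sum_{i=1}^{b}\bigl|\varphi(w(t_i))-\varphi(w(t_{i-1}))\bigr|+\delta/2 .
\]
\end{lemma}

The second tool is a standard use of matroid intersection.

\begin{lemma}\label{forest}
Suppose we are given a finite set $S\subseteq X$, lists $A$ and $B$ of $p$ points each, and a list $R$ of points. Suppose that $S$ is covered by $p$ walks that pair $A$ with $B$, together with one walk starting at each point of $R$, of total length $\ell$. Then one can compute in polynomial time $p$ walks that pair $A$ with $B$, possibly in a different way, and an edge set that connects each point of $S$ to one of these walks or to $R$, of total length at most $\ell$.
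\end{lemma}
\begin{proof}
Take the complete graph on $S$ and on new copies of all entries of $A$, $B$ and $R$. Consider the two graphic matroids obtained by contracting $A\cup R$ and $B\cup R$, respectively, to a single vertex. Their common bases are the spanning forests in which each tree has exactly one vertex of $A\cup R$ and exactly one vertex of $B\cup R$. Shortcutting the given walks to disjoint paths yields such a forest, of length at most $\ell$. Compute a minimum-weight common base~\cite{Frank}. In each tree without a vertex of $R$, take the path from $A$ to $B$ as a walk. The remaining edges form the edge set.
\end{proof}

\subsection{Computing a Skeleton}
\begin{lemma}\label{skeleton}
Fix integers $1/\delta\geq2$ and $c\geq1$. In polynomial time one can compute a list of skeletons with the following property. For every closed walk $W$ in $G$ that visits all vertices and has at most $2n$ edges, the list contains a skeleton $(C,F)$ such that
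\begin{enumerate}
\item[(a)] $d(C)+d(F)\leq(1+O(\delta))\,d(W)$;
\item[(b)] $d(C)\geq d(Z)-O(\delta)\,d(W)$ for every polygon $Z$ of $W$ with at most $c$ corners;
\item[(c)] every point of the skeleton is within distance $O(\delta)\,d(W)$ of a vertex of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the skeleton from a bounded number of guesses about $W$, each with polynomially many outcomes. The algorithm tries all of them and lists every skeleton that results. Since $d(W)$ lies between the diameter of $G$ and $2n$ times the diameter, we may guess it within a factor of two and rescale so that $1/2\leq d(W)\leq1$.

\medskip
\noindent\textbf{Guessing a function.} View $W$ as a $1$-Lipschitz curve $w$ in $X$, and apply Lemma~\ref{curve}. We may assume $\varphi(w(0))=0$. Let $L=8Q/\delta^2$. Guess the edges of $W$ that are longer than $1/L$, of which there are at most $L$, and subdivide each into $L$ equal parts. Let $U$ consist of $V$ and the new points. Now $W$ is a closed walk through all of $U$ whose steps have length at most $1/L$.

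Move each $t_i$ back to the last time at which $W$ is at a point $u_i\in U$. Round $\varphi(u_i)$ down to a multiple $r_i\in[-1,1]$ of $1/L$. Guess $b$ and all $u_i$ and $r_i$, and replace $\varphi$ by the $1$-Lipschitz function $u\mapsto\min_i(r_i+d(u,u_i))$. The new value at $u_i$ is within $2/L$ of the old value at $w(t_i)$. Put
\[
\Phi=\sum_{i=1}^b|\varphi(u_i)-\varphi(u_{i-1})|,\qquad \eta=\delta/b,\qquad \eta'=\eta-2/L\geq\eta/2 .
\]
Call a polygon of $W$ \emph{small} if it has at most $c+2/\eta$ corners. Since $4b/L\leq\delta/2$, every small polygon has length at most $\Phi+\delta$.

\medskip
\noindent\textbf{Cutting the walk.} For $\theta\in[0,\eta)$, partition $U$ into \emph{slabs} according to the value of $\lfloor(\varphi(u)-\theta)/\eta\rfloor$. A step of $W$ stays in its slab or enters an adjacent one. For uniform $\theta$, the expected number of steps that change slab is at most $1/\eta$. Fix $\theta$ with at most this many such steps. Only $|U|+1$ partitions can arise, so we can guess the right one.

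Deleting the steps that change slab cuts $W$ into at most $1/\eta$ \emph{pieces}. A piece is \emph{traversing} if $W$ enters it from one neighboring slab and leaves it into the other. Such a piece goes \emph{up} or \emph{down}, and has a \emph{bottom end} and a \emph{top end}. We guess the cyclic order of the pieces, with their ends and types. Since $\varphi$ is $1$-Lipschitz,
\begin{equation}\label{height}
\text{any bottom end and any top end in the same slab are at distance at least $\eta'$.}
\end{equation}

Let $P_1,\dots,P_p$ be the traversing pieces in cyclic order. On its way from $u_{i-1}$ to $u_i$, the walk traverses every slab strictly between their slabs in the direction from $u_{i-1}$ to $u_i$. Mark one such piece for each $i$ and each of these slabs. The number $p_0$ of marked pieces satisfies $\Phi/\eta-2b\leq p_0\leq p\leq1/\eta$. As $2p_0/L\leq\delta$, we get $\Phi\leq p_0\eta'+3\delta$. Therefore
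\begin{equation}\label{small}
\text{every small polygon has length at most $p_0\eta'+4\delta$.}
\end{equation}
If $p=0$, then by \eqref{small} a single vertex $C$ and a minimum spanning tree $F$ of $G$ satisfy (a)--(c). So assume $p>0$.

Let $\Pi$ be the polygon whose corners are the ends of $P_1,\dots,P_p$. Its sides alternate between \emph{chords}, which join the two ends of some $P_j$, and \emph{jumps}, which join the last point of $P_j$ to the first point of $P_{j+1}$. The polygon $\Pi$ is small, even with one more corner, and each chord has length at least $\eta'$. So \eqref{small} gives the following facts.
\begin{enumerate}
\item[(F1)] The jumps have total length at most $4\delta$.
\item[(F2)] Any $j$ chords have total length at most $j\eta+4\delta$.
\item[(F3)] We have $p-p_0\leq4\delta/\eta'\leq8b$.
\item[(F4)] Every $u\in U$ is within distance $\eta+4\delta\leq5\delta$ of a corner of $\Pi$.
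\end{enumerate}
For (F4), add $u$ as a corner and note that at least $p-1$ chords survive.

Call a jump a \emph{turn} if its two pieces go in opposite directions. The cyclic sequence of marked pieces changes direction at most $b$ times, and each unmarked traversing piece adds at most two changes. By (F3), there are at most $17b$ turns. A jump that is not a turn joins a top end in one slab to a bottom end in the next higher slab.

\medskip
\noindent\textbf{Building the skeleton.} Apply Lemma~\ref{forest} to each nonempty slab $S$. Here $A$ and $B$ list the bottom and top ends of its traversing pieces, and $R$ lists the first points of its other pieces. Over all slabs, we obtain $p$ walks and an edge set $F$ of total length at most $d(W)$.

Each corner of $\Pi$ is the end of one computed walk and of one jump, so the walks and the jumps together form closed walks. Each of these contains a turn, since otherwise it would keep moving through the slabs in one direction. Hence there are at most $17b$ closed walks. As $\Pi$ is connected, we can join them into one closed walk $C$ by adding two copies each of at most $17b$ chords. By (F1) and (F2), the jumps and the added chords have total length at most $4\delta+2(17\delta+4\delta)=46\delta$.

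Every component of $C\cup F$ contains $C$ or the first point of a piece. Since $W$ connects $U$ by steps of length at most $1/L$, we can make $C\cup F$ connected by adding to $F$ at most $1/\eta$ edges of length at most $1/L$. They cost at most $\delta$. This proves (a). By \eqref{height} we have $d(C)\geq p\eta'$, so (b) follows from \eqref{small}. Finally, $C$ contains all corners of $\Pi$, so (c) follows from (F4).
\end{proof}

\subsection{From Skeletons to Cycles}
\begin{theorem}\label{tour1}
For fixed $\eps$ and $c$, one can compute in polynomial time a Hamiltonian cycle $T$ such that
\[
d(T)\leq(2+O(\eps))\,d(W)-d(Z)
\]
for every closed walk $W$ in $G$ that visits all vertices and has at most $2n$ edges, and every polygon $Z$ of $W$ with at most $c$ corners.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{skeleton} with $\delta=\eps$. For each skeleton, double $F$ and shortcut an Euler tour to $V$. The resulting cycle has length at most $2(d(C)+d(F))-d(C)$. By (a) and (b), the shortest of these cycles satisfies the bound for all $W$ and $Z$.
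\end{proof}

\begin{theorem}\label{tour2}
For fixed $\eps$ and $n\geq2/\eps$, one can compute in polynomial time a Hamiltonian cycle $T$ with $d(T)+6g(T)\leq(2+O(\eps))\tau$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{skeleton} with $\delta=\eps^3$ and $c=1$. We build one cycle from each skeleton, and keep the one minimizing $d(T)+6g(T)$. For the analysis, take the skeleton $(C,F)$ that belongs to a shortest Hamiltonian cycle. After deleting redundant edges, $F$ is a forest in which each tree meets $C$ only in its root.

We first make the trees shallow. The \emph{depth} of a point is the length of its tree path to $C$. Let $\gamma=\eps^2(d(C)+d(F))$. Cut each tree edge whose range of depths contains a point of $\theta+\gamma\mathbb Z$, choosing $\theta$ to minimize the number of cut edges. By averaging, this number is at most $d(F)/\gamma\leq\eps^{-2}$. Join the deeper end of each cut edge to its nearest vertex of $C$. By (a) and (c), we now have $d(C)+d(F)\leq(1+O(\eps))\tau$, and all depths are $O(\eps^2)\tau$.

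Let $W_0$ be the closed walk that follows $C$ and makes a depth-first tour of each tree on first reaching its root. List the teams in order of their first visits. Split the list into consecutive nonempty segments $S_1,\dots,S_{2/\eps}$ with $|S_{2j-1}|=|S_{2j}|\leq\eps n$ for all $j$. Define
\[
T=S_1S_3\cdots S_{2/\eps-1}\ S_2S_4\cdots S_{2/\eps}.
\]
An antipodal pair of $T$ consists of the $i$-th teams of $S_{2j-1}$ and $S_{2j}$ for some $i$ and $j$. Each edge of $W_0$ lies between the first visits of at most $\eps n$ such pairs. Hence $g(T)\leq2\eps\,d(W_0)=O(\eps)\tau$.

To bound $d(T)$, let $W_j$ be the part of $W_0$ between the first visits of the first and last teams of $S_j$. These parts do not overlap. Go around $C$ twice, serving the odd segments in the first lap and the even segments in the second. To serve $S_j$, descend from $C$ to the start of $W_j$, follow $W_j$, and climb back to $C$. This advances along $C$ exactly as $W_j$ does. The descents and climbs cost $(4/\eps)\cdot O(\eps^2)\tau$ in total. Since $T$ is a shortcut of this walk,
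\[
d(T)\leq2d(C)+2d(F)+O(\eps)\tau\leq(2+O(\eps))\tau.\qedhere
\]
\end{proof}

\section{Analyzing the Approximation Quality}\label{sec:analysis}
\subsection{Some Bounds}
We begin with the known bounds.

\begin{lemma}[\cite{WN,IMM}]\label{knownlb}
We have $n\tau\leq\OPT$, $\Delta\leq(k/2)\OPT$, and $D\leq\tau/4$.
\end{lemma}

In the optimal schedule, the itinerary of team $x$ consists of \emph{trips}, each of which starts and ends at $x$ and visits at most $k$ other teams. While two trips visit at most $k$ teams in total, merge them by shortcutting. Let $W_x$ be the resulting closed walk. Then $d(W_x)\leq\OPT_x$, and $W_x$ has at most $2n$ edges and at most $2n/k+1$ trips.

The next lemma is the new lower bound. Its proof uses the isometry between the $\ell_\infty$-plane and the $\ell_1$-plane, an idea familiar from two-commodity flows~\cite{Hu}.

\begin{lemma}\label{twoteams}
For any two teams $x$ and $y$, there are polygons $Z_x$ of $W_x$ and $Z_y$ of $W_y$, each with at most $6n/k+3$ corners, such that
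\[
d(Z_x)+d(Z_y)\geq2M\,d(x,y)+\frac2k\bigl(s(x)+s(y)-n\,d(x,y)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\ell=d(x,y)$. For $u\in V$, put
\[
\alpha(u)=\frac{d(x,u)+d(y,u)-\ell}{2}\geq0,\qquad \beta(u)=\frac{d(x,u)-d(y,u)+\ell}{2}\in[0,\ell].
\]
In these coordinates $x=(0,0)$ and $y=(0,\ell)$. For all $u,v\in V$,
\[
|\alpha(u)-\alpha(v)|+|\beta(u)-\beta(v)|=\max_{z\in\{x,y\}}|d(z,u)-d(z,v)|\leq d(u,v).
\]
From each trip of $W_x$, the polygon $Z_x$ keeps $x$, a team maximizing $\alpha$, and a team maximizing $\beta$. Define $Z_y$ in the same way, with $\ell-\beta$ in place of $\beta$. Summing over the trips $R$ of $W_x$ and the trips $R'$ of $W_y$, we get
\[
d(Z_x)+d(Z_y)\geq2\sum_{R}\Bigl(\max_R\alpha+\max_R\beta\Bigr)+2\sum_{R'}\Bigl(\max_{R'}\alpha+\max_{R'}(\ell-\beta)\Bigr).
\]
A trip visits at most $k$ teams. So each of $\sum_R\max_R\alpha$ and $\sum_{R'}\max_{R'}\alpha$ is at least
\[
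\frac1k\sum_{u\in V}\alpha(u)=\frac{s(x)+s(y)-n\ell}{2k}.
\]
Next, let $t\in(0,\ell)$ not be a value of $\beta$, and let $j$ teams have $\beta>t$. At least $\lceil j/k\rceil$ trips of $x$ reach a team with $\beta>t$, and at least $\lceil(n-j)/k\rceil$ trips of $y$ reach a team with $\beta<t$. These two numbers add up to at least $M$. Integrating over $t$ gives $\sum_R\max_R\beta+\sum_{R'}\max_{R'}(\ell-\beta)\geq M\ell$, and the lemma follows.
\end{proof}

\subsection{The Analysis}
\begin{theorem}\label{cost}
Let $g=g(T)$. The expected cost of $\CONS_1(T)$ is at most
\[
n\bigl(d(T)+2g+2MD\bigr)+O(M)\,d(T),
\]
and the expected cost of $\CONS_2(T)$ is at most $n\bigl(d(T)+6g+D\bigr)+O(1)\,d(T)$.
\end{theorem}
\begin{proof}
Let $f(j)=\frac1n\sum_x d(x,x+j)$. This is the expected distance between any two fixed labels that differ by $j$. We have $f(1)=d(T)/n$, $f(m)=g\leq d(T)/2$, and $\sum_{j=0}^{q}f(j)=nD$.

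\medskip
\noindent\textbf{Between two rounds.} By Lemma~\ref{base}(iii), the moves between two consecutive days of the base schedule have expected cost at most
\[
\sigma=(m+1)\,d(T)/n+g .
\]
By the triangle inequality, going from $\Gamma_t$ to $\Gamma_{t'}$, or from $\Gamma'_t$ to $\Gamma'_{t'}$, has expected cost at most $|t-t'|\sigma$. Note that $\sigma\leq2d(T)$ and $2q\sigma\leq n(d(T)+2g)+d(T)$.

\medskip
\noindent\textbf{Between a round and home.} Moving all teams from home to a round, or back, costs the sum of the distances of its games. For each game of $\Gamma_t$ that avoids team $0$, consider the host's label minus the visitor's label, modulo $n$. These differences are $t-2,t-4,\dots$ and $t+1,t+3,\dots$. They lie in $[1,q]$ and are pairwise at least $2$ apart. Since $f(j)\leq\frac12(f(j)+f(j-1)+f(1))$, these games contribute at most $nD/2+d(T)/4$ in expectation. The game of team $0$ contributes at most $d(T)/2$. So the expected cost is at most
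\[
h=nD/2+d(T),
\]
and the same holds for $\Gamma'_t$.

\medskip
\noindent\textbf{Case 1: $\CONS_1$.} Sending all teams home between blocks does not decrease the cost. There are $2M$ blocks, and the differences $|t-t'|$ of consecutive indices inside blocks add up to at most $2q+O(M)$. So the expected cost is at most $(2q+O(M))\sigma+4Mh$, which gives the first bound.

\medskip
\noindent\textbf{Case 2: $\CONS_2$.} The base schedule has expected cost at most $2q\sigma+2h$. Reversing one game between $x$ and $y$ changes one stop of each of the two teams, and adds at most $4d(x,y)$. The reversed games between antipodal teams add at most $4ng$ in total. The other eight reversed games add $O(1)\,d(T)$.
\end{proof}

\subsection{The Approximation Ratio}
\begin{proof}[Proof of Theorem~\ref{main}]
For fixed $\eps$, every step is deterministic and takes polynomial time. The output is feasible by Lemma~\ref{known1} and Theorems~\ref{feasible1} and~\ref{feasible2}. Step 1 is exact, so three cases remain.

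\medskip
\noindent\textbf{Case 1: $k\leq\eps n$.} Applying Lemma~\ref{known2} to the trips of $W_x$ gives $d(T_x)\leq2\OPT_x-2s(x)/k$. So the shortest of these cycles satisfies $n\,d(T)\leq2\OPT-(2/k)\Delta$. By Lemmas~\ref{known1} and~\ref{knownlb}, the cost is at most
\[
2\OPT+(10/n)\Delta\leq(2+5k/n)\OPT\leq(2+5\eps)\OPT .
\]

\noindent\textbf{Case 2: $\eps n<k<n/2$.} Here $3\leq M\leq1/\eps$. Apply Lemma~\ref{twoteams} to each of the $m$ antipodal pairs of $T$. This gives one polygon $Z_x$ for every team $x$, with at most $c=6/\eps+3$ corners. Let $\Lambda=\sum_x d(Z_x)$. Then $\Lambda\leq\OPT$ by the triangle inequality. Theorem~\ref{tour1} holds for all walks and polygons simultaneously, so we may sum it over the pairs $(W_x,Z_x)$ to get
\begin{equation}\label{tourbound}
n\,d(T)\leq(2+O(\eps))\OPT-\Lambda .
\end{equation}
Let $g=g(T)$. Summing $n\,d(x,y)\leq s(x)+s(y)$ over the antipodal pairs gives $g\leq2D$. Summing Lemma~\ref{twoteams} over these pairs and using $n/k>M-1$, we obtain
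\[
\Lambda\geq nMg+\frac{n^2}{k}(2D-g)\geq n\bigl(Mg+(M-1)(2D-g)\bigr).
\]
Since $(1+2/M)(M-1)\geq M$, it follows that
\begin{equation}\label{overhead}
n(2g+2MD)=n\bigl((M+2)g+M(2D-g)\bigr)\leq(1+2/M)\Lambda .
\end{equation}
Also $O(M)\,d(T)=O(\eps)\OPT$, by \eqref{tourbound} and $M\leq\eps n$. By Theorem~\ref{cost}, \eqref{tourbound} and \eqref{overhead}, the cost is at most
\[
(2+O(\eps))\OPT+(2/M)\Lambda\leq\bigl(2+2/M+O(\eps)\bigr)\OPT .
\]

\noindent\textbf{Case 3: $k\geq n/2$.} By Theorems~\ref{cost} and~\ref{tour2}, Lemma~\ref{knownlb}, and $n\geq1/\eps$, the cost is at most
\[
(2+O(\eps))\,n\tau+nD\leq\bigl(9/4+O(\eps)\bigr)\OPT .
\]
Rescaling $\eps$ by an absolute constant completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We improved the approximation ratio of metric TTP-$k$ from $5$ to $8/3+\eps$ for all $k$ and $n$, and from $4$ to $9/4+\eps$ for $k\geq n/2$. The result is theoretical: the algorithm relies on heavy enumeration, and the constant $Q$ that governs its running time comes from a compactness argument. A practical algorithm with similar ratios would be valuable. Another question is whether the range $n/3\leq k<n/2$, the only one in which our bound exceeds $5/2+\eps$, can be brought down to that value.

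\appendix
\section{The Proof of Lemma~\ref{curve}}\label{app}
The proof folds distance functions into a short interval so that they can be glued together. Folding is a classical way to build length-preserving maps; see~\cite{Gromov}.

\begin{proof}
Suppose that the lemma fails for some $\delta$ and $c$. Then for each $j$ there is a curve $w_j$ for which no $b\leq j$ works. The functions $\rho_j(t,t')=d(w_j(t),w_j(t'))$ on $[0,1]^2$ are uniformly bounded and $1$-Lipschitz in each variable. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a pseudometric $\rho$. It satisfies $\rho(t,t')\leq|t-t'|$ and $\rho(0,1)=0$.

\medskip
\noindent\textbf{The length of the limit.} Let $x_1,x_2,\dots$ enumerate the rationals in $[0,1]$, and put $f_i(t)=\rho(t,x_i)$. For almost every $t$, all derivatives $f_i'(t)$ exist. Define
\[
v(t)=\sup_i|f_i'(t)|,\qquad \ell=\int_0^1v(t)\,dt\leq1 .
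\]
For $t<t'$ we have $\rho(t,t')=\sup_i|f_i(t)-f_i(t')|\leq\int_t^{t'}v$. Together with $\rho(0,1)=0$, this shows that every polygon has $\rho$-length at most $\ell$.

\medskip
\noindent\textbf{Choosing one function at each point.} Let $Y\subseteq(0,1)$ be the set of times at which all $f_i'$ exist and $v>0$. Take $t,t'\in Y$ with $\rho(t,t')=0$, and suppose that the sequences $(f_i'(t))_i$ and $(f_i'(t'))_i$ are not proportional. Then for some indices $i$ and $h$, the map
\[
(u,u')\mapsto\bigl(f_i(u)-f_i(u'),\ f_h(u)-f_h(u')\bigr)
\]
has an invertible derivative at $(t,t')$. This map vanishes wherever $\rho$ does, so $(t,t')$ is an isolated zero of $\rho$. A subset of the plane has only countably many isolated points. Hence, after deleting countably many times from $Y$, the two sequences are proportional whenever $t,t'\in Y$ and $\rho(t,t')=0$.

For $t\in Y$, let $i(t)$ be the least $i$ with $|f_i'(t)|>(1-\delta/8)v(t)$. By proportionality, $\rho(t,t')=0$ implies $i(t)=i(t')$. By inner regularity of Lebesgue measure, there are finitely many compact sets $K_i\subseteq\{t\in Y:i(t)=i\}$ whose union $K$ satisfies $\int_Kv\geq\ell-\delta/8$. The continuous function $\rho$ is positive on $K_i\times K_h$ for $i\neq h$. So there is $\lambda>0$ such that any two of these sets are at $\rho$-distance at least $\lambda$.

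\medskip
\noindent\textbf{Folding.} For $t\in K_i$, let $\psi(t)\in[0,\lambda]$ be the distance from $f_i(t)$ to the nearest multiple of $2\lambda$. The function $\psi$ is $1$-Lipschitz with respect to $\rho$ on each $K_i$, and hence on $K$ by the choice of $\lambda$. Extend it to $[0,1]$ with the same Lipschitz constant by $\psi(t)=\min_{u\in K}(\psi(u)+\rho(t,u))$. (If $K$ is empty, take $\psi=0$.)

Two Lipschitz functions that agree on a set have the same derivative almost everywhere on it, and folding preserves the absolute value of the derivative almost everywhere. Thus $|\psi'|=|f_i'|$ almost everywhere on $K_i$. So the total variation of $\psi$ is at least $(1-\delta/8)(\ell-\delta/8)\geq\ell-\delta/4$. Choose $0=t_0<\dots<t_b=1$ with
\[
\sum_{i=1}^b|\psi(t_i)-\psi(t_{i-1})|\geq\ell-\delta/3 .
\]

\medskip
\noindent\textbf{Returning to the curves.} On the space of $w_j$, define the $1$-Lipschitz function
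\[
\varphi_j(u)=\min_{0\leq i\leq b}\bigl(\psi(t_i)+d(u,w_j(t_i))\bigr).
\]
Since $\psi$ is $1$-Lipschitz with respect to $\rho$, we have $\varphi_j(w_j(t_i))\to\psi(t_i)$ for every $i$ along the subsequence. By uniform convergence, all polygons of $w_j$ with at most $c+2b/\delta$ corners have length at most $\ell+o(1)$. Hence, for all large $j\geq b$ in the subsequence, the times $t_i$ and the function $\varphi_j$ satisfy the conclusion of the lemma for $w_j$. This contradicts the choice of $w_j$.
\end{proof}

\end{document}
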